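# Error Amplification for Approximate $d$-Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a conditional independence statement is its conditional mutual information. By a theorem of Kenig, if every statement in the recursive basis of an $n$-vertex Bayesian network has error at most $\varepsilon$, then every $d$-separation has error at most $(n-1)\varepsilon$. We ask how much of this loss can be avoided by testing other statements.

In the worst case, very little can. For $2n\le m\le 2^n$, the best choice of $m$ tests loses a factor $n-\Theta(\log m)$. The lower bound holds for networks with at most two parents per vertex and strictly positive binary distributions. Over large alphabets, it extends to randomized algorithms that adaptively query arbitrary entropies. For distributions given by linear maps over $\mathbb F_2$ and any fixed $\delta\in(0,1)$, it is NP-hard to tell whether the largest error is at most $1$ or at least $n-n^\delta$.

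Restricted graphs allow much better guarantees. For decomposable models and $n^2\le m\le 2^n$, the worst-case factor is $\Theta(n/\log m)$. For a Markov chain, $n+3\sqrt n$ tests achieve the factor $5\sqrt n+2$, while any $m$ fixed tests lose $\Omega(\sqrt{n/\log m})$. For every tree, we determine the best factor attainable by polynomially many fixed tests, up to $O(\log^2 n)$.

## 1 Introduction

A Bayesian network can assert exponentially many conditional independencies (CIs), one for each $d$-separation. All of them follow from the *recursive basis*, which has one statement per vertex. When the statements hold exactly, there is no reason to test anything else.

Statements found in data hold only approximately, and their errors accumulate under inference. Kenig [8, 9] showed that the error of a $d$-separation is at most the sum of the errors in the recursive basis. Accepting each basis statement at tolerance $\varepsilon$ therefore guarantees error at most $(n-1)\varepsilon$ throughout the model. She also gave a network for which the sum is attained.

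That example does not show that the loss is necessary. It consists of an isolated vertex and a complete graph, and one well-chosen test bounds all its $d$-separations with no loss at all (Example 3.3). Moreover, the sum of the basis errors can be $n-1$ times the error of every $d$-separation. One might therefore hope for a far better guarantee from other tests, or from another way of using the distribution.

In this paper we study the smallest *amplification* achievable with $m$ tests: the factor by which the largest error in the model can exceed the largest error tested.

**Results.** Table 1 summarizes the bounds.

We first show that the factor $n-1$ is optimal in the worst case, including its leading constant, among all methods that use $2^{o(n)}$ tests or entropy values. On networks of in-degree two, $m$ tests can save at most $4\log m+4$ from it. The same construction gives NP-hardness. It also shows that on some Markov networks, no algorithm with $2^{o(n)}$ entropy queries has any finite guarantee. The negative result of [9] concerns inference from the pairwise statements.

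We then improve the guarantee for restricted graphs. Decomposable models gain a factor of order $\log m$, and no more in the worst case. Markov chains gain a polynomial factor: a few periodic tests reduce the amplification to $O(\sqrt n)$. For a general tree, the answer depends on the subtree of non-leaf vertices, through its size $n_0$ and its number of leaves $\ell$.

| Graphs | $m$ fixed tests | $4m$ adaptive entropy queries |
|---|---|---|
| Markov networks, worst case (Thm. 4.3) | $\infty$ | $\infty$ |
| Bayesian networks, worst case (Thm. 4.2) | $n-\Theta(\log m)$ | $n-\Theta(\log m)$ |
| Decomposable models, worst case (Thm. 4.6) | $\Theta(n/\log m)$ | $\Theta(n/\log m)$ |
| Each tree (Thm. 4.5) | $\Omega\big(\frac{\sqrt{n_0}+\ell}{\log m}\big)$, $O((\sqrt{n_0}+\ell)\log n)$ | $\Omega(\ell/\log m)$ |
| Markov chain (Thm. 4.4) | $\Omega(\sqrt{n/\log m})$, $O(\sqrt n)$ | $O(\sqrt n)$ |

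*Table 1: Best possible amplification for large $n$ and $n^2\le m\le 2^{n/3}$, with unrestricted finite alphabets. For the last four rows, the general guarantee of [9] is $n-1$.*

**Related Work.** Kenig and Suciu [10] introduced the relaxation problem for CIs. That paper and [8, 9] take the antecedents as given, whereas we fix the model and optimize over the antecedents. Geiger, Paz and Pearl [4] proved an exponential lower bound on the size of an *exact* basis for networks with hidden variables. Our Bayesian networks are fully observed and have exact bases of linear size, so the difficulty comes only from approximation.

Zhang, Shiragur and Uhler [15] bound the number of exact tests needed to verify a Markov equivalence class, which also requires verifying dependencies. Faller and Janzing [2] study which additional tests help to detect errors in a learned graph. We know of no earlier bounds on the trade-off between the number of tests and the amplification.

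Our query lower bounds hide a set of low rank in a uniform matroid. This is a standard device [5, 7, 14], which we combine with linear secret sharing [1, 13]. Lemma 6.1 is Razborov's argument for submodular complexity measures [12], together with the random-set bound of Feige, Mirrokni and Vondrák [3].

**Organization.** Sections 2 and 3 give background and definitions, and Section 4 states the theorems. Section 5 treats general Bayesian and Markov networks. Section 6 proves two inequalities used in the upper bounds. Sections 7, 8 and 9 treat chains, trees and decomposable models. Section 10 lists open questions.

## 2 Preliminaries

We identify the $n$ vertices $\Omega$ of a graph with random variables on finite alphabets. We write $XY$ for $X\cup Y$ and $[r]$ for $\{1,\dots,r\}$. Logarithms are to base 2.

### 2.1 Conditional Independence and Separation

Let $h(S)$ be the joint entropy of $S\subseteq\Omega$. A *triple* $\tau=(A;B|C)$ consists of disjoint, possibly empty, sets. It is *saturated* if $ABC=\Omega$. Its *error* is
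$$h(\tau)=I(A;B|C)=h(AC)+h(BC)-h(ABC)-h(C).$$
The chain rule gives
$$I(A;B|C)\le I(X;Y|Z)\qquad\text{if } A\subseteq X,\ B\subseteq Y,\ Z\subseteq C\subseteq XYZ. \tag{1}$$

Let $G$ be a directed acyclic graph (DAG) with vertices $1,\dots,n$ in topological order, and let $\pi(i)$ be the set of parents of $i$. The recursive basis consists of the triples $\sigma_i=(i;[i-1]\setminus\pi(i)\,|\,\pi(i))$. The first of these is trivial.

**Theorem 2.1** ([9, Theorem 4.3]). *Every $d$-separation $\tau$ satisfies $h(\tau)\le\sum_i h(\sigma_i)$.*

The *family* of a vertex $v$ is $\{v\}\cup\pi(v)$. Call $(X;Y|C)$ *full* if, for every $v\in XYC$, the family of $v$ lies in $XC$ or in $YC$. The moral-graph criterion can be stated as follows.

**Theorem 2.2** ([11]). *The triple $(A;B|C)$ is a $d$-separation if and only if there is a full triple $(X;Y|C)$ with $A\subseteq X$ and $B\subseteq Y$. If a distribution factorizes over $G$, then all $d$-separations have error zero.*

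A DAG is *perfect* if every family is a clique. Perfect DAGs represent the decomposable models, and include trees oriented away from a root. In a perfect DAG, $d$-separation coincides with separation in the underlying undirected graph. Indeed, moralization adds no edge, and a shortest path avoiding $C$ has no collider. Every separation in an undirected graph extends to a saturated separation with the same conditioning set.

### 2.2 Background on Secret Sharing

In a *linear scheme* over a finite field $\mathbb F$, the *dealer* is a uniformly random vector. The *secret* is a nonzero linear functional of the dealer, and the $r$ *shares* are linear functions of it. A set $y\subseteq[r]$ is *qualified* if its shares determine the secret. Otherwise, by linearity, the secret is independent of those shares.

**Lemma 2.3.** *Let $t\ge2$, $|\mathbb F|>2^r$ and $x\subseteq[r]$. There are vectors $g_0,\dots,g_r\in\mathbb F^t$ such that, for $y\subseteq\{0,\dots,r\}$,*
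$$\operatorname{rank}\{g_i:i\in y\}=\begin{cases}\min(|y|,t-1)&\text{if }y\subseteq x,\\ \min(|y|,t)&\text{otherwise.}\end{cases}$$

*Proof.* First choose the vectors indexed by $x$ inside a hyperplane, each outside every span of at most $t-2$ earlier vectors. Then choose the others in $\mathbb F^t$, each outside every span of at most $t-1$ earlier vectors. Each choice avoids at most $2^r<|\mathbb F|$ proper subspaces, so it is possible. ∎

Let $\mathcal T_t(x)$ be the scheme with dealer $\rho\in\mathbb F^t$, secret $\langle g_0,\rho\rangle$ and shares $\langle g_i,\rho\rangle$. A set is qualified exactly when its rank is $t$. Thus $\mathcal T_t(\emptyset)$ is a threshold scheme, while $x$ is unqualified in $\mathcal T_t(x)$. The two rank functions differ only on subsets of $x$ of size at least $t$.

## 3 Error Amplification for Probabilistic Graphical Models

Let $\mathcal I(G)$ be the set of $d$-separations of a DAG $G$, or the set of separations of an undirected graph $G$. Put
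$$\operatorname{err}_G(h)=\max_{\tau\in\mathcal I(G)}h(\tau).$$

**Definition 3.1.** The *amplification* of a set of tests $\Sigma\subseteq\mathcal I(G)$ is the least $\lambda\ge1$ such that $\operatorname{err}_G(h)\le\lambda\max_{\sigma\in\Sigma}h(\sigma)$ for every distribution. It is $\infty$ if there is no such $\lambda$. We denote by $\lambda(G,m)$ the least amplification of a set of at most $m$ tests.

Theorem 2.1 gives $\lambda(G,n-1)\le n-1$ for every DAG with $n\ge2$. The next definition allows far more general methods.

**Definition 3.2.** Consider randomized algorithms that know $G$ and adaptively query the exact values $h(S)$ of at most $q$ sets $S$. We denote by $\lambda^*(G,q)$ the infimum of the $\lambda\ge1$ for which such an algorithm, on every distribution, outputs a number in $[\operatorname{err}_G(h),\,\lambda\operatorname{err}_G(h)]$ with probability at least $2/3$.

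Each test uses four entropies. Outputting $\lambda\max_\sigma h(\sigma)$ therefore shows that
$$\lambda^*(G,4m)\le\lambda(G,m).\tag{2}$$

**Example 3.3.** The tightness example of [9] has vertex $1$ isolated and a complete DAG on $2,\dots,n$. By (1), the test $(1;2\cdots n|\emptyset)$ bounds every $d$-separation. Hence $\lambda(G,1)=1$.

**Lemma 3.4.** *Let $\varepsilon>0$. Let $h_0$ be an entropy function with $\operatorname{err}_G(h_0)\le\varepsilon$, and let $h_x$ be a random entropy function that always has $\operatorname{err}_G(h_x)\ge\lambda\varepsilon$. Suppose that $\Pr[h_x(S)\ne h_0(S)]<1/(3q)$ for every $S$. Then $\lambda^*(G,q)\ge\lambda$.*

*Proof.* An algorithm with a smaller factor outputs a number below $\lambda\varepsilon$ with probability at least $2/3$ on $h_0$, and at most $1/3$ on each $h_x$. Fix its random choices. Its runs on $h_0$ and $h_x$ coincide unless the two functions differ on a set queried in the run on $h_0$. This has probability less than $1/3$, a contradiction. ∎

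## 4 Formal Statement of Results and Practical Implications

Our main result is a lower bound for sparse Bayesian networks.

**Theorem 4.1.** *For all $r,k\ge1$ there is a DAG $G_{r,k}$, with $n=4r+k+1$ vertices and in-degree at most two, such that the following hold.*

1. *If $m<2^r$, then $\lambda(G_{r,k},m)\ge k$. This remains true when Definition 3.1 is restricted to strictly positive distributions of binary variables.*
2. *If $r\ge4$ and $3q<\binom r{\lfloor r/2\rfloor}$, then $\lambda^*(G_{r,k},q)\ge k$.*
3. *Fix $\delta\in(0,1)$. Given $G=G_{r,k}$ and matrices over $\mathbb F_2$ that express its variables as linear functions of a uniform vector, it is NP-hard to distinguish $\operatorname{err}_G\le1$ from $\operatorname{err}_G\ge n-n^\delta$.*

In part 3, entropies are matrix ranks. Theorem 2.1 therefore gives a polynomial-time $(n-1)$-approximation of $\operatorname{err}_G$, and its leading constant cannot be lowered unless P = NP.

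**Theorem 4.2.** *For $2n\le m\le2^n$, with maxima taken over DAGs on $n$ vertices,*
$$n-4\log m-5\ \le\ \max_G\lambda(G,m)\ \le\ n-\tfrac12\log m+\tfrac52,$$
*and $\max_G\lambda^*(G,4m)=n-\Theta(\log m)$.*

Suppose that we run $2^{o(n)}$ tests at a common tolerance and want every $d$-separation to have error at most $\varepsilon$. In the worst case the tolerance must be at most $(1+o(1))\varepsilon/n$, whichever tests we choose. For Markov networks, no positive tolerance need suffice.

**Theorem 4.3.** *For $r\ge4$ there is a series-parallel graph $H_r$ on $2r+3$ vertices such that $\lambda^*(H_r,q)=\infty$ whenever $3q<\binom r{\lfloor r/2\rfloor}$. This remains true for strictly positive distributions.*

The remaining theorems identify graphs on which the choice of tests matters.

**Theorem 4.4.** *Let $P_n$ be the Markov chain on $n\ge3$ vertices. There is an explicit set of at most $n+3\sqrt n$ tests with amplification at most $5\sqrt n+2$. Conversely, $\lambda(P_n,m)=\Omega(\sqrt{n/\log m})$ for all $m\ge2$, and $\lambda(P_n,m)=\Omega(\sqrt n)$ if $m\le n+O(\sqrt n)$.*

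The *core* of a tree is the subtree induced by its non-leaf vertices.

**Theorem 4.5.** *Let $T$ be a tree on $n\ge3$ vertices. Suppose that its core has $n_0$ vertices, of which $\ell$ have at most one neighbor in the core. For $m\ge2n\lceil\log n\rceil$,*
$$\Omega\Big(\frac{\sqrt{n_0}+\ell}{\log m}\Big)\le\lambda(T,m)\le O\big((\sqrt{n_0}+\ell)\log n\big).$$
*If $\ell\ge3$, then also $\lambda^*(T,q)\ge\lfloor\ell/2\rfloor/(\log q+2)$ for all $q\ge1$.*

**Theorem 4.6.** *For $n^2\le m\le2^n$, the maxima of $\lambda(G,m)$ and of $\lambda^*(G,4m)$ over perfect DAGs on $n$ vertices are both $\Theta(n/\log m)$.*

All our upper bounds use only Shannon inequalities, so they hold for every polymatroid. The lower bounds on $\lambda^*$ use alphabets that grow with $n$. We count tests and queries, and do not address the number of samples needed to estimate them.

## 5 The Linear Loss Cannot Be Avoided

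Two independent parties who exchange messages remain independent given the transcript. This is the familiar rectangle property of communication protocols. Our network describes such an exchange, but our distribution makes every message violate it slightly. The violations add up only for special separators between the parties, and we hide those separators.

### 5.1 The Construction

The graph $G=G_{r,k}$ has two roots $a,b$ and the following edges:

- $a\to u_i\to c_i\leftarrow v_i\leftarrow b$ for $i\in[r]$;
- $z_{i-1}\to z_i\leftarrow c_i$ for $2\le i\le r$, where $z_1$ denotes $c_1$;
- $z_r\to w_1\to\cdots\to w_k$;
- $a\to w_j$ for odd $j$, and $b\to w_j$ for even $j$.

Let $U,V,W$ be the sets of all $u_i$, $v_i$ and $w_j$. Every vertex outside $W$ is an ancestor of $w_1$.

Fix linear schemes $\mathcal S,\mathcal S'$ over $\mathbb F$, and fix $0<\varepsilon\le\log|\mathbb F|$. Run each scheme $k$ times, all runs being independent, with secrets $\alpha_j$ and $\beta_j$ respectively. The vertex $a$ holds the $k$ dealers of $\mathcal S$, and $u_i$ holds the $i$th share from each of these runs. The vertices $b$ and $v_i$ do the same for $\mathcal S'$. All $c_i$ and $z_i$ are constant. Finally,
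$$w_j=\alpha_j+\beta_j+\xi_j,$$
where the $\xi_j\in\mathbb F$ are independent noise variables of entropy $\log|\mathbb F|-\varepsilon$.

For $S\subseteq\Omega$, put $x(S)=\{i:u_i\in S\}$. Let $\chi(S)=1$ if $a\in S$ or $x(S)$ is qualified in $\mathcal S$, and let $\chi(S)=0$ otherwise. Define $\chi'$ in the same way from $b$, $V$ and $\mathcal S'$. Put
$$\phi_j(S)=\mathbf 1[w_j\in S]\,\chi(S)\chi'(S).$$
If $\chi(S)\chi'(S)=1$, then $S\setminus W$ determines all the sums $\alpha_j+\beta_j$. Otherwise these sums are jointly uniform and independent of $S\setminus W$. Hence
$$h(S)=h(S\cap aU)+h(S\cap bV)+|S\cap W|\log|\mathbb F|-\varepsilon\sum_j\phi_j(S).\tag{3}$$
The first three terms form the entropy function obtained by making the $w_j$ uniform and independent of everything else. That distribution factorizes over $G$. So every $d$-separation $\tau=(A;B|C)$ satisfies
$$h(\tau)=\varepsilon\sum_j d_j(\tau),\qquad d_j(\tau)=\phi_j(ABC)+\phi_j(C)-\phi_j(AC)-\phi_j(BC).\tag{4}$$

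Call $x\subseteq[r]$ a *key* if $x$ is unqualified in $\mathcal S$ and $[r]\setminus x$ is unqualified in $\mathcal S'$.

**Lemma 5.1.** *Let $\tau=(X;Y|C)$ be a triple with $abw_jUV\subseteq XYC$. Suppose that none of the pairs*
$$au_i,\quad u_iv_i,\quad v_ib\quad(i\in[r]),\qquad aw_j,\quad w_jb\tag{5}$$
*has one end in $X$ and the other in $Y$. Then $d_j(\tau)=0$ unless $x(C)$ is a key.*

*Proof.* Up to exchanging $X$ and $Y$, there are three cases.

**Case 1: $a,b\in C$.** On supersets of $C$ we have $\phi_j(S)=\mathbf 1[w_j\in S]$. So $d_j(\tau)=0$.

**Case 2: $a,b\in XC$, and at least one of them is in $X$.** Then $w_j\notin Y$. If $a\in C$, then $\chi=1$ on supersets of $C$. If $a\in X$, then $Y$ misses $aU$. Either way, adding $Y$ to a superset of $C$ does not change $\chi$. The same holds for $\chi'$, and hence for $\phi_j$. So $d_j(\tau)=0$.

**Case 3: $a\in X$ and $b\in Y$.** Then $w_j\in C$, the set $Y$ misses $aU$, and $X$ misses $bV$. Therefore
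$$d_j(\tau)=(1-\chi(C))(1-\chi'(C)).\tag{6}$$
If $i\notin x(C)$, then $u_i\in X$, which forces $v_i\in C$. Thus (6) can be nonzero only if $x(C)$ is a key. ∎

**Lemma 5.2.** *If a key exists, then $\operatorname{err}_G(h)\ge k\varepsilon$. If $\tau=(A;B|C)$ is a $d$-separation and $x(C)$ is not a key, then $h(\tau)\le\varepsilon$.*

*Proof.* Given a key $x$, put $X=\{a\}\cup\{u_i:i\notin x\}$, $Y=\{b\}\cup\{v_i:i\in x\}$ and $C=\Omega\setminus XY$. No family meets both $X$ and $Y$, so this triple is full. By (6), every $d_j$ equals 1 on it.

For the second claim, (1) and Theorem 2.2 let us assume that $\tau=(X;Y|C)$ is full. Then $XYC\cap W=\{w_1,\dots,w_J\}$ for some $J\ge0$. Clearly $d_j(\tau)=0$ for $j>J$.

For $1\le j<J$, each pair in (5) lies in the family of a vertex of $XYC$. In particular, the last two pairs lie in the families of $w_j$ and $w_{j+1}$, in some order. So $d_j(\tau)=0$ by Lemma 5.1.

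Only $d_J$ remains, when $J\ge1$. It is at most 1 because $\phi_J$ is monotone and takes values in $\{0,1\}$. Now apply (4). ∎

### 5.2 Proof of Theorem 4.1

**Part 1.** Given fewer than $2^r$ tests, choose $x\subseteq[r]$ different from $x(C)$ for each of their conditioning sets $C$. Work over $\mathbb F_2$, with each dealer equal to its secret. In $\mathcal S$, share $i$ is constant for $i\in x$ and equals the secret otherwise. In $\mathcal S'$, reverse these roles. Then $x$ is the only key. By Lemma 5.2, every test has error at most $\varepsilon$, while $\operatorname{err}_G\ge k\varepsilon$.

To make all variables binary, use the same two secret bits $\alpha,\beta$ for every $j$. Let $\Pr[\xi_j=0]=(1+\eta)/2$, so that $\varepsilon=\Theta(\eta^2)$. Equation (3) is unchanged when $\chi(S)\chi'(S)=1$. Otherwise $S\cap W$ is independent of $S\setminus W$, and its density with respect to the uniform distribution is
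$$\tfrac12\prod_{w_j\in S}\big(1+\eta(-1)^{w_j}\big)+\tfrac12\prod_{w_j\in S}\big(1-\eta(-1)^{w_j}\big)=1+O_k(\eta^2).$$
Its entropy is therefore $|S\cap W|-O_k(\eta^4)$. So (4) holds, with the same numbers $d_j(\tau)$, up to an error $o(\varepsilon)$ as $\eta\to0$. Mixing in a sufficiently small amount of the uniform distribution on $\{0,1\}^n$ gives strict positivity and changes every entropy by $o(\varepsilon)$.

**Part 2.** Let $t=\lfloor r/2\rfloor$, $|\mathbb F|>2^r$ and $\mathcal S'=\mathcal T_{r-t+1}(\emptyset)$. Define $h_0$ using $\mathcal S=\mathcal T_t(\emptyset)$. A key would need both $|x|<t$ and $r-|x|<r-t+1$, which is impossible. So $\operatorname{err}_G(h_0)\le\varepsilon$.

For a uniformly random $t$-element set $x$, define $h_x$ using $\mathcal S=\mathcal T_t(x)$. Now $x$ is a key, so $\operatorname{err}_G(h_x)\ge k\varepsilon$. By (3) and Lemma 2.3, $h_x(S)=h_0(S)$ unless $x(S)=x$. This has probability at most $1/\binom rt$, and Lemma 3.4 applies.

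**Part 3.** Satisfiability is NP-complete for formulas in which each clause has only positive or only negative literals [6]. Take such a formula on $r$ variables. Work over $\mathbb F_2$, with $\xi_j=0$ and $\varepsilon=1$.

Define $\mathcal S$ as in [1]. Independently for each negative clause, split the secret into uniformly random additive pieces, one for each variable of the clause. Share $i$ consists of the pieces given to variable $i$. A set is qualified exactly when it contains all variables of some negative clause. Define $\mathcal S'$ in the same way from the positive clauses.

A key is then precisely the set of true variables in a satisfying assignment. By Lemma 5.2, $\operatorname{err}_G\ge k$ if the formula is satisfiable, and $\operatorname{err}_G\le1$ otherwise. Take $n=(4r+3)^{\lceil1/\delta\rceil}$, so that $k=n-4r-1\ge n-n^\delta$. All the matrices can be written down in polynomial time. ∎

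### 5.3 Proof of Theorem 4.3

Let $H_r$ be the graph whose edges are the pairs (5) with $j=1$. It consists of $r+1$ internally disjoint paths from $a$ to $b$. Use the distributions of part 2 with $k=1$ and $\xi_1=0$, omitting the constant vertices.

The first three terms of (3) come from a distribution that factorizes over $H_r$. So (4) holds for the separations of $H_r$. Applying Lemma 5.1 to saturated separations gives $\operatorname{err}_{H_r}(h_0)=0$. The triple built from a key in Lemma 5.2 gives $\operatorname{err}_{H_r}(h_x)\ge\log|\mathbb F|$.

Now mix each distribution with weight $\eta$ of the uniform distribution on the common product alphabet. Before mixing, every marginal was uniform on a subspace. After mixing, its entropy depends only on $S$, $\eta$ and the dimension of that subspace. All equalities $h_x(S)=h_0(S)$ therefore survive. As $\eta\to0$, the error of $h_0$ tends to zero while the errors of the $h_x$ stay bounded away from zero. Lemma 3.4 applies with arbitrarily large $\lambda$. ∎

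### 5.4 Tightness of Bound

We prove Theorem 4.2. For the lower bound on $\lambda$, apply Theorem 4.1 with $r=\lfloor\log m\rfloor+1$ and $k=n-4r-1$. For $\lambda^*$, some $r=O(\log m)$ suffices, since $\binom r{\lfloor r/2\rfloor}\ge2^r/(r+1)$. If $k<1$, the lower bounds are trivial.

The upper bound follows the induction on vertices behind Theorem 2.1, but stops it early. Let $\tau=(X;Y|C)$ be a full triple in any DAG. Its restriction $\tau_i$ to $[i]$ is also full. We claim that
$$h(\tau_i)\le h(\tau_{i-1})+h(\sigma_i).$$
This is clear if $i\notin XYC$. Otherwise we may assume that the family of $i$ lies in $XC$. Write $\tau_{i-1}=(X';Y'|C')$. By (1) and the chain rule,
$$h(\tau_i)\le I(X'i;Y'|C')=h(\tau_{i-1})+I(i;Y'|X'C').$$
The last term is at most $h(\sigma_i)$, because $\pi(i)\subseteq X'C'$. This proves the claim.

Let $t=\lfloor\frac12\log(m/2)\rfloor$. Test all $d$-separations within $[t]$, together with $\sigma_{t+1},\dots,\sigma_n$. These are at most $4^t+n\le m$ tests. By the claim, their amplification is at most $n-t+1\le n-\frac12\log m+\frac52$. The upper bound on $\lambda^*$ follows from (2). ∎

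## 6 Properties of Approximate Separation

Fix $C\subseteq\Omega$ and put $M=\Omega\setminus C$. For $X\subseteq M$, define
$$f(X)=I(X;M\setminus X\,|\,C).$$
This function is nonnegative, submodular and invariant under complementation in $M$. Consequently,
$$f(X\cup Y),\ f(X\cap Y),\ f(X\setminus Y)\ \le\ f(X)+f(Y).\tag{7}$$

The first lemma handles all separations with a given conditioning set. Its proof comes from [3, 12].

**Lemma 6.1.** *For any undirected graph and any $C$, there are $\lceil\log n\rceil$ separations with conditioning set $C$ such that every separation with conditioning set $C$ has error at most twice the sum of their errors.*

*Proof.* Number the components of the graph induced on $M$ in binary. Let $X_i$ be the union of those whose $i$th digit is 1, and take the separations $(X_i;M\setminus X_i|C)$.

Let $R$ be a uniformly random union of cells of the partition generated by $X_1,\dots,X_i$. Put $F_i=\mathbb E f(R)$, so that $F_0=0$. Let $R'$ be an independent copy of $R$, and let $X=X_{i+1}$. Then $(R\cap X)\cup(M\setminus(R'\cup X))$ is a uniformly random union of cells of the next partition. By (7), symmetry and submodularity,
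$$F_{i+1}\le\mathbb E\,[f(R\cap X)+f(R\cup X)]\le F_i+f(X).$$

Now let $R$ come from the final partition, and let $A$ be any union of components. The set $R\triangle A$ has the same distribution as $R$, and
$$f(R)+f(R\triangle A)\ge f(R\cup A)+f(R\setminus A)\ge f(A).$$
Hence $f(A)\le2\sum_if(X_i)$. Unsaturated separations follow from (1). ∎

The next lemma is our tool for conditioning sets that the tests do not know. Let $M=A\sqcup B$, and call $A$ and $B$ the two *colors*. We partition $M$ in two ways: into *rows* $R$, and into an ordered sequence of *steps* $D_j$. Write $D_{<j}$ for the union of the steps before $D_j$.

**Lemma 6.2.** *Choose sets $Z_j\subseteq D_{<j}$. Suppose that $R\cap D_jZ_j$ is monochromatic whenever a row $R$ meets $D_j$. Then*
$$I(A;B|C)\le2\sum_Rf(R)+\sum_jI(D_j;D_{<j}\setminus Z_j\,|\,Z_jC).$$
*The coefficient 2 can be replaced by 1 for every monochromatic row.*

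*Proof.* All entropies in this proof are conditioned on $C$. Let $E$ denote the last sum in the statement, and order $M$ consistently with the steps. For $v\in R\cap D_j$, let $Q_v$ consist of $Z_j$ and the earlier vertices of $D_j$. Let $S_v$ consist of the earlier vertices of $R$ that have the color of $v$.

The hypothesis gives $Q_v\subseteq S_v\cup(M\setminus R)$. Therefore
$$\begin{aligned}h(M)+E&=\sum_jh(D_j|Z_j)=\sum_vh(v|Q_v)\\&\ge\sum_R\sum_{v\in R}h\big(v\,|\,S_v\cup(M\setminus R)\big)\\&=\sum_R\big[h(R\cap A\,|\,M\setminus R)+h(R\cap B\,|\,M\setminus R)\big].\end{aligned}$$
Subtract this from $h(A)+h(B)\le\sum_R[h(R\cap A)+h(R\cap B)]$. We obtain
$$I(A;B)\le E+\sum_R\big[I(R\cap A;M\setminus R)+I(R\cap B;M\setminus R)\big].$$
Each term in the bracket is at most $f(R)$. One of them vanishes if $R$ is monochromatic. ∎

Dependence between rows is thus charged only once, however many steps there are.

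## 7 Approximate Implication for Markov Chains

We prove Theorem 4.4. Let $p=\lceil\sqrt{6n}\rceil$, and let $L_0,\dots,L_{p-1}$ be the residue classes of $[n]$ modulo $p$. We use the tests
$$\big([1,c-1];[c+1,n]\,\big|\,c\big),\qquad 2\le c\le n-1,\tag{8}$$
$$\big(L_1\cdots L_{j-1};L_{j+1}\cdots L_{p-1}\,\big|\,L_0L_j\big),\qquad 2\le j\le p-2.\tag{9}$$
These are saturated separations, and there are $n+p-5\le n+3\sqrt n$ of them.

Suppose that each test has error at most $\varepsilon$. Let $(A;B|C)$ be a saturated separation, and define $M$ and $f$ as in Section 6. A *run* is a maximal interval contained in $M$. Every run is monochromatic.

**Rows.** Each run that meets $L_0$ is a row. There are at most $n/p$ of these. The set $L_0$ cuts the chain into at most $n/p+1$ intervals. For each such interval, the union of the runs contained in it is one further row.

Every row has the form $M\cap(c,c')$ with $c,c'\in C\cup\{0,n+1\}$. By (1) and (8), we have $f(M\cap[1,c-1])\le\varepsilon$ for $c\in C$. By symmetry and (7), every row has $f(R)\le2\varepsilon$.

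**Steps.** Let $D_j=L_j\cap M$ for $0\le j<p$. Put $Z_0=\emptyset$ and $Z_j=L_0L_{j-1}\cap M$ for $j\ge1$. Rows of the first kind are monochromatic. A row of the second kind meets $D_jZ_j$ in at most two vertices, which are then adjacent and so have the same color. Hence Lemma 6.2 applies.

The terms of the steps $j\le2$ vanish. For $j\ge3$, the term is at most $\varepsilon$, by (1) and the test (9) with index $j-1$. Therefore
$$I(A;B|C)\le\Big(\frac{2n}p+4\Big(\frac np+1\Big)+p-3\Big)\varepsilon\le(2\sqrt{6n}+2)\varepsilon\le(5\sqrt n+2)\varepsilon.$$

### 7.1 Tightness of Bound

**Lemma 7.1.** *If a tree $T$ contains $s\ge1$ disjoint paths with $p+2$ vertices each, where $p\ge1$, then $\lambda(T,m)\ge s/(\log m+2s/p)$.*

*Proof.* Choose an interior vertex of each path, called its *gap*. All other vertices of that path hold the same fair bit, with independent bits for different paths. The gaps and the vertices outside the paths are constant.

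Each path contributes 0 or 1 to the error of a separation. It contributes 1 only if both sides contain a holder of its bit and the conditioning set contains none. The conditioning set must then meet the path exactly in its gap. In this situation we say that the separation *catches* the gap.

Delete the gaps. For each path, join the two components that contain its halves by an auxiliary edge. The auxiliary graph is a forest, because $T$ is a tree. A proper 2-coloring of it gives a separation with error $s$.

Now choose the gaps independently and uniformly. A test catches each gap with probability at most $1/p$. So the number $N_\sigma$ of gaps caught by a test $\sigma$ satisfies $\mathbb E\,2^{N_\sigma}\le(1+1/p)^s\le2^{2s/p}$. For some choice of gaps, $\sum_\sigma2^{N_\sigma}\le m2^{2s/p}$. Every test then has error at most $\log m+2s/p$. ∎

For the chain, take $p=\lceil\sqrt{n/\log m}\rceil$ and $s=\lfloor n/(p+2)\rfloor$. Then $s/p\le\log m$, so
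$$\lambda(P_n,m)\ge\max\Big\{1,\frac s{3\log m}\Big\}=\Omega\big(\sqrt{n/\log m}\big).$$

For the last assertion of Theorem 4.4, take $p=\lceil\sqrt n\rceil$ and $s=\lfloor n/(p+2)\rfloor\le p$. Consider at most $n-2+\kappa p$ tests with finite amplification, where $\kappa$ is a positive integer. Applying the construction to the whole chain as a single path shows that each interior vertex must be the entire conditioning set of some test. These $n-2$ tests catch at most one gap each. At most $\kappa p$ other tests remain.

Choose the gaps of the $s$ paths one at a time. On each path, discard the positions caught by more than $2\kappa$ of the remaining tests. There are fewer than $p/2$ of these. Also discard the positions caught by a test that has already caught $4\kappa$ gaps. There are at most $2\kappa s/(4\kappa)\le p/2$ such tests, and each excludes at most one position. Some position always survives.

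At the end, every test has error at most $4\kappa$. The amplification is therefore at least $s/(4\kappa)$. ∎

## 8 Approximate Implication for Trees

We prove Theorem 4.5. Let $K$ be the core, root $T$ at a vertex of $K$, and put $p=\lceil\sqrt{n_0}\rceil$. Some residue class of depths modulo $p$ contains at most $n_0/p$ core vertices. Let $L_0$ consist of these vertices, the root, and all vertices with at least two children in $K$. Then $|L_0|\le n_0/p+\ell$.

The components of $K\setminus L_0$ are descending paths with fewer than $p$ vertices. We call them *segments*. Each ends at a leaf of the core or at the parent of a vertex of $L_0$, so there are at most $|L_0|+\ell$ segments. Let $N$ be $|L_0|$ plus the number of segments. Then $N=O(\sqrt{n_0}+\ell)$. For $1\le j<p$, let $L_j$ be the set of $j$th vertices of the segments, counted from the top.

Use the tests of Lemma 6.1 for each conditioning set $\{c\}$ with $c\in K$, and for each $L_0L_j$ with $0\le j<p$. These are at most $2n\lceil\log n\rceil$ tests. If they have error at most $\varepsilon$, then every separation with one of these conditioning sets has error at most $\varepsilon'=2\lceil\log n\rceil\varepsilon$.

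Let $(A;B|C)$ be a saturated separation. We may assume that $C\subseteq K$. Indeed, a leaf in $C$ can be moved to the side of its neighbor, or to either side if that neighbor is in $C$. By (1), this does not decrease the error. Define $M$ and $f$ as before.

Say that $C'\subseteq C$ *fences* $R\subseteq M$ if each vertex of $M\setminus R$ is separated from all of $R$ by a single vertex of $C'$. In that case
$$f(R)\le|C'|\,\varepsilon'.\tag{10}$$
To see this, let $Y_c$ be the union of the components of $T-c$ that meet $R$. Then $R=M\cap\bigcap_{c\in C'}Y_c$, and $f(M\cap Y_c)\le\varepsilon'$ by (1). Now apply (7).

**Rows.** We group the components of $T[M]$ into three kinds of rows.

1. Each component that meets $L_0$ is a row, fenced by its neighbors. An edge from such a row to $C$ lies in the core, and either has an end in $L_0$ or lies within a segment. There are fewer than $N$ edges of the former type, as we see by contracting the segments. Each segment contains at most two of the latter type, one reached from each end.

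2. For each $c\in L_0\cap C$ and each color, the leaves of that color adjacent to $c$ form a row. It is fenced by $\{c\}$.

3. For each segment $P$, let $\widehat P$ be $P$ together with its adjacent leaves. The components contained in $\widehat P$ form a row $R$. Extend $P$ by its one or two neighbors in $L_0$ to a path $P^+$. If $z\in L_0$ is an end of $P^+$, then every path from $z$ to $R$ meets $C$, and so passes through the vertex of $C\cap P^+$ nearest to $z$. Each vertex of $M\setminus R$ either reaches $\widehat P$ through such an end, or is joined to one inside $M$. So $R$ is fenced by at most two vertices.

By (10), $\sum_Rf(R)\le5N\varepsilon'$.

**Steps.** First take $L_0\cap M,\dots,L_{p-1}\cap M$, with the sets $Z_j$ defined as in Section 7. Then, for each $j$ and each color, take as a step the leaves of that color adjacent to $L_j$, with the set $L_0L_j\cap M$. There are at most $3p$ steps.

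Only rows of the third kind can have two colors. For a core step, the intersection in Lemma 6.2 has at most two vertices, which are then adjacent. For a leaf step met by the row, it consists of leaves of one color and possibly their common neighbor. Both are monochromatic, so the lemma applies.

Each step after the first is separated from the other earlier vertices by its set $L_0L_{j-1}$ or $L_0L_j$. Extend this separation to a saturated one and apply (1). The term of the step is then at most $\varepsilon'$. Thus
$$I(A;B|C)\le(10N+3p)\varepsilon'=O\big((\sqrt{n_0}+\ell)\log n\big)\varepsilon.$$

### 8.1 Tightness of Bound

Suppose that $\ell\ge3$. Let $U=\{u_1,\dots,u_\ell\}$ be the leaves of the core, and choose a leaf $v_i$ of $T$ adjacent to each $u_i$. The set $K_0=K\setminus U$ is nonempty and connected, and every $u_i$ has a neighbor in it.

Let $t=\lfloor\log q\rfloor+3$. For $x\subseteq[\ell]$, run the scheme $\mathcal T_t(x)$ independently $\ell$ times. Every vertex of $K_0$ holds all the dealers. The vertex $u_i$ holds the $i$th share from every run, and $v_j$ holds the secret of run $j$. All other vertices are constant. Call the entropy function $h_x$.

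For $x=\emptyset$, consider a saturated separation $(A;B|C)$. If $C$ meets $K_0$ or contains $t$ vertices of $U$, then it determines everything and the error is zero. Otherwise we may assume that $K_0\subseteq A$. Then $B$ consists of leaves whose neighbors lie in $C\cap U$, and so contains at most $t-1$ of the $v_j$. Hence
$$\operatorname{err}_T(h_\emptyset)\le(t-1)\log|\mathbb F|.$$

Now let $x$ be uniformly random of size $\lfloor\ell/2\rfloor$. Since $x$ is unqualified, the separation $(\{v_i\}_{i\in x};K_0\,|\,\{u_i\}_{i\in x})$ has error $|x|\log|\mathbb F|$ under $h_x$. By Lemma 2.3, $h_x(S)\ne h_\emptyset(S)$ only if $\{i:u_i\in S\}$ has at least $t$ elements and lies in $x$. This has probability at most $2^{-t}<1/(3q)$. Lemma 3.4 gives
$$\lambda^*(T,q)\ge\frac{\lfloor\ell/2\rfloor}{t-1}\ge\frac{\lfloor\ell/2\rfloor}{\log q+2}.$$

By (2), $\lambda(T,m)=\Omega(\ell/\log m)$, which also holds trivially for $\ell\le2$. This proves the lower bound when $\ell\ge\sqrt{n_0}/10$.

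Otherwise $n_0>100$. Partition the core into at most $\ell$ paths. With $p=\lceil\sqrt{n_0}\rceil$, these contain at least $n_0/(p+2)-\ell\ge\sqrt{n_0}/2$ disjoint paths on $p+2$ vertices. Lemma 7.1, with $s=\lceil\sqrt{n_0}/2\rceil$, gives $\lambda(T,m)=\Omega(\sqrt{n_0}/\log m)$. ∎

## 9 Approximate Implication for Decomposable Models

We prove Theorem 4.6, and may assume that $n\ge7$. For the lower bound, attach $\lfloor(n-1)/2\rfloor$ paths of length two to a common center, and add one leaf at the center if $n$ is even. Apply Theorem 4.5 and (2) to this tree.

For the upper bound, let $G$ be perfect and put $t=\lfloor\frac12\log m\rfloor$. Cut the topological order into $\lceil n/t\rceil$ blocks of at most $t$ vertices. Let $W$ be a block and $P$ the set of earlier vertices. For each $Q\subseteq W$, let $N(Q)$ be the set of neighbors of $Q$ in $PW\setminus Q$, and test
$$\big(Q;\ PW\setminus(Q\cup N(Q))\ \big|\ N(Q)\big).\tag{11}$$
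This triple is full, because families are cliques. There are at most $n2^t\le m$ tests in total. Suppose that each has error at most $\varepsilon$.

Let $(A;B|C)$ be a full triple with $ABC=PW$, and use subscripts for intersections with $P$ and $W$. The restriction $(A_P;B_P|C_P)$ is full, and hence is a separation of the underlying undirected graph. So no component of $G[W]$ has neighbors in both $A_P$ and $B_P$. We can therefore write $W=W'\sqcup W''$ with $N(W')\subseteq A_PC_P$ and $N(W'')\subseteq B_PC_P$. By the chain rule and (1),
$$I(A;B|C)=I(A_P;B_P|C)+I(A_W;B_P|A_PC)+I(B_W;A|B_PC),$$
$$\begin{aligned}I(A_P;B_P|C)&\le I(A_PW';B_PW''|C_P)\\&=I(A_P;B_P|C_P)+I(W';B_P|A_PC_P)+I(W'';A_PW'|B_PC_P).\end{aligned}$$
By (1), the last two terms of each display are bounded by the tests (11) with $Q=A_W,B_W,W',W''$, respectively. Each block thus adds at most $4\varepsilon$ to the error. Induction over the blocks bounds every saturated separation, and gives $\lambda(G,m)\le4\lceil n/t\rceil=O(n/\log m)$. The bound on $\lambda^*$ follows from (2). ∎

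## 10 Conclusion and Future Work

For general Bayesian networks, the guarantee that follows from Kenig's theorem is optimal to first order among all methods that use subexponentially many entropy values. Two parents per vertex are enough to force this. Decomposable models allow a logarithmic improvement in the worst case, and for Markov chains the optimal exponent with polynomially many fixed tests is $1/2$.

Logarithmic gaps remain for chains and trees, as does the coefficient of $\log m$ in Theorem 4.2. Our square-root lower bounds apply only to tests fixed in advance. We do not know whether adaptive queries can estimate the largest error of a Markov chain within a polylogarithmic factor.
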